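# Bounding Semi-Linear Recourse Functions of Independent Random Variables: Exact Two-Point Bounds in the Tails

Claude

*Autonomous unpublished manuscript*

*Keywords:* stochastic programming, moment problem, independence, conditional value-at-risk, two-point support.

*Abbreviated title:* Two-point bounds under independence.

*Mathematics Subject Classification:* 90C15, 60E15.

*Abstract:* We consider a linear combination of any number of independent real random variables for which only means and variances are known. We find its largest conditional value-at-risk at every level of at least $3/4$. We also find the largest expectation of a convex semi-linear function of it when the break point is at least one standard deviation from the mean. In both cases two-point distributions attain the bound, and one line search determines all of them. For two variables, the results hold at every level of at least $1/2$ and at every break point. The proofs rest on a sharp inequality for the marginals of a set of probability at least $3/4$ in a product space.

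## 1. Introduction.

Separable approximations reduce the expected recourse cost of a stochastic program to a sum of one-dimensional integrals. The variable in each integral is usually a linear combination of the original random variables. Absorbing its coefficients, we write it as

$$u=x_1+\dots+x_N. \tag{1.1}$$

In linear recourse the basic integrand is the *semi-linear* function

$$f(u)=q^-(c-u)^++q^+(u-c)^+,\qquad q^++q^-\ge 0. \tag{1.2}$$

Birge and Dulá [3] bound $Ef(u)$ using the mean $\bar u$ and variance $\sigma^2$ of $u$. For a class of convex functions that includes (1.2), they show that the worst distribution of $u$ has two points of support and can be found by a line search.

When the $x_i$ are independent, that distribution is not feasible, because a sum of two nondegenerate independent variables takes at least three values. The best bound is then the value of a moment problem over product measures. This problem is nonconvex, and its one-variable subproblems can require three points of support.

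We show that the two-point property and the single line search nevertheless survive, for every $N$ and arbitrary variances, whenever $|c-\bar u|\ge\sigma$. The same is true of the conditional value-at-risk of $u$ at each level $\beta\ge 3/4$. Both statements follow from our main result. If $0\le\phi\le1$ is a function of independent variables $x_1,\dots,x_N$ and $\beta=E\phi\ge3/4$, then

$$\prod_{i=1}^N E\big[E(\phi\mid x_i)^2\big]\le\beta^{2N-1}. \tag{1.3}$$

Equality holds for the indicator of any product set. For $N=2$ we prove (1.3) for all $\beta\ge1/2$, which is the largest possible range. We do not settle the range $1/2\le\beta<3/4$ for $N\ge3$.

Section 2 reviews earlier bounds. Section 3 states the moment problem and relates it to (1.3), which is proved in Section 4. Section 5 derives the exact bounds and gives examples.

## 2. Background and previous bounds.

Maggioni and Spinelli [10] survey bounding methods in stochastic programming. When only $\bar u$ and $\sigma$ are known, the basic inequality is Scarf's [13], which on the whole line reads

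$$E(u-c)^+\le\tfrac12\Big(\sqrt{\sigma^2+(c-\bar u)^2}-(c-\bar u)\Big). \tag{2.1}$$

The corresponding bound on conditional value-at-risk is $\bar u+\sigma\sqrt{\beta/(1-\beta)}$ (see [4]). Popescu's projection property [11] shows that neither bound improves if the $x_i$ are known to be uncorrelated. Any improvement must therefore use more than the covariance matrix.

The study of moment problems under independence goes back to Hoeffding [6] and to Hoeffding and Shrikhande [7]. Hoeffding's reduction leaves three support points for each variable with two prescribed moments. Comparisons with two-point laws are known for variables bounded above and for smoother functions such as $((u-c)^+)^2$; see Bentkus [2]. Those functions have convex derivatives, a property that is preserved by convolution and that (1.2) lacks. Natural two-point candidates can also fail, as a recent counterexample for the mean waiting time in a queue shows [14].

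The closest work is that of Li and Prokhorov [9]. They state bounds for the tail probability and expected loss of an independent sum, with two-point extremal laws, and they identify the property that these laws have a common range. The form of the extremal family (3.2) should be credited to them. Their treatment of expected loss isolates one component at a time through an extension of Korkine's identity. We have not verified that argument and do not use it. The example in Section 3 shows that a reduction to two points is not valid when the other components are held fixed at arbitrary laws. Our contribution is (1.3) and, through it, a complete proof of optimality over all independent laws in the stated ranges, with unequal variances allowed.

Inequality (1.3) also has relatives in combinatorics. For $N=2$ and symmetric $\phi$, it is the asymptotic form of the theorem of Ahlswede and Katona [1] on the sum of squared degrees of a graph. The theorem of Friedgut, Kalai and Naor [5] and its extensions [8] say that a nearly additive Boolean function depends mainly on one variable. For sets of probability at least $3/4$, (1.3) is an exact inequality of this kind. The general idea of disproving a counterexample through its first-order optimality conditions is standard in extremal problems.

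## 3. Generalized moment problem with independent components.

Let $\mathcal P$ be the set of product measures on $\mathbb R^N$ under which $x_i$ has mean $\bar x_i$ and variance $\sigma_i^2>0$. Thus $\bar u=\sum\bar x_i$ and $\sigma^2=\sum\sigma_i^2$. We wish to find

$$U(c)=\sup_{Q\in\mathcal P}E_Qf(u),\qquad C(\beta)=\sup_{Q\in\mathcal P}\mathrm{CVaR}_\beta(u). \tag{3.1}$$

Here $\mathrm{CVaR}_\beta(u)$ is the mean of the upper $(1-\beta)$-tail of $u$ [12]. Equivalently,

$$\mathrm{CVaR}_\beta(u)=\bar u+\frac1{1-\beta}\max\{E[\phi\cdot(\bar u-u)]:\ 0\le\phi\le1,\ E\phi=\beta\}.$$

The result of [3] cannot be applied one variable at a time. Suppose that $f(u)=|u|$ and that $x_2=\pm1$ with equal probabilities. Then

$$E(f(u)\mid x_1)=\max(|x_1|,1)\le1+x_1^2/4,$$

with equality only at $0$ and $\pm2$. If $\bar x_1=0$ and $0<\sigma_1<2$, the only optimal law for $x_1$ uses all three of these points.

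The candidate solutions of (3.1) form a one-parameter family. For $h\ge h_0=2\max_i\sigma_i$, let $Q_h$ be the law of

$$x_i=\bar x_i+h(\xi_i-\lambda_i),\qquad \lambda_i=\lambda_i(h)=\tfrac12\Big(1-\sqrt{1-4\sigma_i^2/h^2}\Big), \tag{3.2}$$

where the $\xi_i$ are independent Bernoulli variables with means $\lambda_i$. Since $h^2\lambda_i(1-\lambda_i)=\sigma_i^2$, we have $Q_h\in\mathcal P$. Define

$$\Lambda(h)=\sum_i\lambda_i,\qquad \Pi(h)=\prod_i(1-\lambda_i),\qquad c(h)=\bar u+h\big(\tfrac12-\Lambda(h)\big).$$

**Lemma 3.1.** *The functions $\Pi(h)$ and $c(h)$ are continuous and strictly increasing. Their ranges contain $[1/2,1)$ and $[\bar u,\infty)$, respectively. Under $Q_h$, the event $B=\{u<c(h)\}$ has probability $\Pi$, and*

$$E(c(h)-u)^+=h\Pi/2,\qquad E[1_B(\bar u-u)]=h\Lambda\Pi.$$

*Proof:* Both $\lambda_i$ and $h\lambda_i=\sigma_i\sqrt{\lambda_i/(1-\lambda_i)}$ decrease strictly to zero as $h$ grows. At $h_0$, some $\lambda_i$ equals $1/2$. This gives the first two statements. The event $B$ occurs exactly when all $\xi_i=0$, and then $u=\bar u-h\Lambda$. ■

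The next lemma converts (1.3) into a matching upper bound.

**Lemma 3.2.** *Let $Q\in\mathcal P$, and let $0\le\phi\le1$ have mean $\beta\ge1/2$ and satisfy (1.3). Then, for every $h\ge h_0$,*

$$\big|E[\phi\cdot(\bar u-u)]\big|\le\beta h\Big(\Lambda+\tfrac12\ln\frac{\Pi}{\beta}\Big). \tag{3.3}$$

*Consequently,*

$$\beta(c(h)-\bar u)+\big|E[\phi\cdot(\bar u-u)]\big|\le h\Pi/2. \tag{3.4}$$

*Proof:* Let $\beta z_i$ be the standard deviation of $E(\phi\mid x_i)$. By the Cauchy–Schwarz inequality, the left side of (3.3) is at most $\beta\sum\sigma_iz_i$. Inequality (1.3) says that $\prod(1+z_i^2)\le1/\beta$, so $z_i\le1$.

The function $\ln(1+z^2)$ is convex on $[0,1]$. Its tangent at $\sqrt{\lambda_i/(1-\lambda_i)}$ gives

$$\ln(1+z_i^2)\ge-\ln(1-\lambda_i)+2\sigma_iz_i/h-2\lambda_i.$$

Summing over $i$ proves (3.3). The left side of (3.4) is then at most $(\beta h/2)(1+\ln(\Pi/\beta))\le h\Pi/2$. ■

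## 4. An inequality for marginals in product spaces.

In this section the $x_i$ are independent and take values in arbitrary spaces. For $0\le\phi\le1$ with mean $\beta>0$, set

$$\rho=\phi/\beta,\qquad \rho_i=E(\rho\mid x_i),\qquad q_i=1/E\rho_i^2,\qquad p_i=1-q_i,\qquad \pi=\prod_iq_i.$$

Then (1.3) is the statement $\beta\le\pi$. We also use

$$Y_i=1-q_i\rho_i,\qquad T=\sum_iY_i,\qquad T_{-i}=T-Y_i.$$

Direct calculation gives

$$EY_i=EY_i^2=p_i,\qquad E\rho Y_i=0. \tag{4.1}$$

We argue by contradiction. The first lemma selects an extremal counterexample, and the next four derive inequalities that it must satisfy.

**Lemma 4.1.** *If (1.3) fails for some $\beta\ge3/4$, then there is a counterexample with $\beta\ge3/4$, on finite spaces whose points have positive probability, and a number $\eta\ge0$ such that:*

*(a) $E[E(\rho\mid x_i,x_j)^2]\le1/(q_iq_j)$ for $i\ne j$;*

*(b) $\phi=1$ where $T<1/2+\eta$, and $\phi=0$ where $T>1/2+\eta$;*

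*(c) $E(\rho T_{-i}\mid x_i)=-R_i$, where $R_i=\rho_iY_i/2+\eta(1-\rho_i)$.*

*Proof:* Take the least $N$ that admits a counterexample with $\beta\ge3/4$. Since $E\rho^2\le1/\beta$, we have $N\ge2$. Conditional expectations of $\phi$ on products of finite partitions approximate $\phi$ in $L^2$ and have the same mean. Hence there is a counterexample on finite spaces.

On these spaces, maximize $\beta/\pi$ over $\phi$ and the $N$ probability vectors, subject to $\beta\ge3/4$. The maximum exists by compactness and exceeds $1$. Delete all points of probability zero.

If $(x_i,x_j)$ is regarded as a single variable, (1.3) holds by the minimality of $N$. Comparing this with $\beta/\pi>1$ gives (a).

We have $\beta<1$, since $\phi=1$ is not a counterexample. The feasible direction $1-\phi$ thus strictly increases $\beta$, and all other constraints are linear. The Karush–Kuhn–Tucker conditions therefore hold, with some $\eta\ge0$, for

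$$\mathcal L=\ln(\beta/\pi)+2\eta\ln\beta=(1-2N+2\eta)\ln\beta+\sum_j\ln E[E(\phi\mid x_j)^2].$$

The derivative of $\mathcal L$ with respect to $\phi(x)$ is a positive multiple of $1+2\eta-2T(x)$. This gives (b). The derivative with respect to the probability of a value of $x_i$ is

$$(1-2N+2\eta)\rho_i+\rho_i(1-Y_i)+2\sum_{j\ne i}E\big(\rho(1-Y_j)\mid x_i\big)
=2\eta\rho_i-\rho_iY_i-2E(\rho T_{-i}\mid x_i).$$

It must be constant in $x_i$. By (4.1) its mean is $2\eta$, which gives (c). ■

Lemmas 4.2–4.5 refer to this counterexample. Define

$$v_i=E\rho Y_i^2=\frac{E[Y_i^2(1-Y_i)]}{q_i},\qquad d_i=\frac{E[Y_i^2(1-Y_i)^2]}{q_i},$$

$$L=\sum p_i,\qquad V=\sum v_i,\qquad D=\sum d_i,\qquad s=E\rho T^2,\qquad m=s/L,\qquad t=\frac{1-\beta}{\beta}.$$

All of these numbers are nonnegative, and $L>0$ because $\pi<\beta<1$. For a product set, $V$, $D$ and $s$ would vanish. Multiplying (c) by $Y_i$ and taking expectations, we obtain

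$$E\rho Y_iT_{-i}=-EY_iR_i=-v_i/2-\eta p_i. \tag{4.2}$$

Summing over $i$ gives

$$V=2s+2\eta L. \tag{4.3}$$

**Lemma 4.2.** *We have $-1/3\le Y_i\le1$ and $\sum p_i/q_i\le t\le1/3$. Moreover,*

$$m\le0.183,\qquad L\le1/3-m/4.$$

*Proof:* The bounds on $Y_i$ follow from $0\le\rho_i\le4/3$. The functions $\rho_i-1$ are mutually orthogonal projections of $\rho-1$. Hence $\sum p_i/q_i=\sum\operatorname{Var}\rho_i\le\operatorname{Var}\rho\le t$.

By (4.1), $E(1-\phi)T=L$, so $E(1-\phi)T^2\ge L^2/(1-\beta)$. Subtracting this from $ET^2=L-\sum p_i^2+L^2$ and dividing by $L$ gives

$$\beta m\le1-\frac{\sum p_i^2}{L}-\frac Lt\le1-\frac{L+\sum p_i^2}{t}, \tag{4.4}$$

where the last step uses $L\le t$. In particular,

$$L\le(1-\beta)(1/\beta-m)\le\tfrac14\big(\tfrac43-m\big).$$

Each $p_i\le1/4$, so $-\ln q_i\le p_i+p_i^2$. Since $\pi<\beta$, it follows that $\ln(1+t)<L+\sum p_i^2$. Now (4.4) yields

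$$m\le(1+t)\Big(1-\frac{\ln(1+t)}t\Big).$$

Both factors are nonnegative and increasing in $t$. At $t=1/3$ their product is less than $0.183$. ■

The threshold property (b) restricts the multiplier $\eta$.

**Lemma 4.3.** $2\eta(L-V)\le s/3.$

*Proof:* Fix $i$ with $p_i>0$. Let $y$ be the largest value of $Y_i$, and let $r<1$ be the corresponding value of $\rho_i$, which is its smallest value. Write $x_{-i}$ for the remaining variables and put

$$\psi=E(\rho\mid Y_i=y,\ x_{-i}),\qquad \chi=E(\rho\mid x_{-i})-\psi.$$

If $\psi(x_{-i})>0$, then (b) forces $\phi=1$ at every smaller value of $Y_i$. Hence $\chi\ge0$.

Let $R=ry/2+\eta(1-r)$. By (c) and (4.1),

$$E\psi=r,\qquad E\chi=1-r,\qquad E\psi T_{-i}=-R,\qquad E\chi T_{-i}=R.$$

The Cauchy–Schwarz inequality gives $R^2\le rE\psi T_{-i}^2$ and $R^2\le(1-r)E\chi T_{-i}^2$. Adding these with weights $1-r$ and $r$, and using $(a+b)^2\ge4ab$, we obtain

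$$r(1-r)E\rho T_{-i}^2\ge R^2\ge2\eta y\,r(1-r).$$

If $r=0$, this forces $\eta=R=0$. In every case, then, $E\rho T_{-i}^2\ge2\eta y$. By (4.2), $E\rho T_{-i}^2=s+2\eta p_i$. Thus

$$s\ge2\eta(y-p_i)=2\eta q_i(1-r).$$

Finally, $v_i=E\rho_iY_i^2\ge rp_i$, so $sp_i/q_i\ge2\eta(p_i-v_i)$. This also holds when $p_i=0$. Sum over $i$ and apply Lemma 4.2. ■

We next use (a), which limits the interaction between any two variables.

**Lemma 4.4.** *Let $\kappa=m+2\eta$. Then $\kappa\le2L$ and*

$$D/4+\eta V+\eta^2L\le\kappa L^2+\kappa^2L/2. \tag{4.5}$$

*Proof:* For $i\ne j$, let $k_{ij}=E(\rho\mid x_i,x_j)-\rho_i\rho_j$. Its conditional mean given either variable is zero. Expanding (a), with $\rho_i=(1-Y_i)/q_i$, gives

$$q_iq_jEk_{ij}^2\le-2E[k_{ij}Y_iY_j]. \tag{4.6}$$

By (c) and (4.1), $\sum_{j\ne i}E(k_{ij}Y_j\mid x_i)=-R_i$.

On $\bigoplus_iL^2(x_i)$, define a symmetric operator $K$ and a vector $w$ by

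$$(Kg)_i=\sum_{j\ne i}\sqrt{q_iq_j}\,E(k_{ij}g_j\mid x_i),\qquad w_i=(Y_i-p_i)/\sqrt{q_i}.$$

Then $\|w\|^2=L$ and $(Kw)_i=-\sqrt{q_i}R_i$. Equations (4.2) and (4.3) give $\langle w,Kw\rangle=-\kappa L$. Summing (4.6) over ordered pairs therefore bounds the Hilbert–Schmidt norm:

$$\|K\|_{HS}^2\le2\kappa L.$$

Since $q_iR_i=Y_i(1-Y_i)/2+\eta(Y_i-p_i)$ and $EY_i(1-Y_i)=0$, we also have

$$\|Kw\|^2=D/4+\eta V+\eta^2L.$$

Write $K$ in an orthonormal basis beginning with $w/\sqrt L$. Keeping only the first row and column shows that

$$2\|Kw\|^2/L-\kappa^2\le\|K\|_{HS}^2\le2\kappa L,$$

which is (4.5). Keeping only the first entry gives $\kappa^2\le2\kappa L$. ■

The last lemma compares $1-T$ with a product.

**Lemma 4.5.** *We have $D\le2V$ and $s<D/3+(2V-D)^2/2$.*

*Proof:* By Lemmas 4.2 and 4.4, $\eta\le L\le1/3$. Thus (b) implies that $\phi=0$ where $T>1$. Put

$$P=\prod_i(1-Y_i^2),\qquad M=\sum_iY_i(1-Y_i).$$

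Because $|Y_i|\le1$, we have $1-T=1-\sum Y_i^2-M\le P-M$. Hence

$$\beta(1+s)=E\phi(1-T)^2\le E(P-M)^2. \tag{4.7}$$

Let $a_i=2v_i-d_i=E[Y_i^2(1-Y_i^2)]/q_i$, and let $a=\sum a_i=2V-D$. Then $a_i\ge0$, and $E(1-Y_i^2)^2=q_i(1-a_i)$ shows that $a_i\le1$. By independence and $EY_i(1-Y_i)=0$,

$$\begin{aligned}
EP^2&=\pi\prod_i(1-a_i)\le\pi e^{-a}\le\pi(1-a+a^2/2),\\
EPM&=-\sum_i\frac{\pi}{q_i}E[Y_i^3(1-Y_i)]=-\pi(V-D),\\
EM^2&=\sum_iq_id_i\le D.
\end{aligned}$$

The right side of (4.7) is therefore at most $\pi(1-D+a^2/2)+D$. The expression in parentheses is positive, since $D\le(4/3)^2\sum p_i/q_i<1$. Replacing $\pi$ by the larger number $\beta$ and dividing by $\beta$ gives $s<tD+a^2/2$. ■

These inequalities are incompatible, which gives the main result.

**Theorem 4.1.** *Let $x_1,\dots,x_N$ be independent, and let $0\le\phi\le1$ be a measurable function of them with $E\phi=\beta\ge3/4$. Then (1.3) holds.*

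*Proof:* Suppose not, and take the counterexample of Lemma 4.1.

If $s=0$, then (4.3) and Lemma 4.3 give $\eta(1-2\eta)\le0$. As $\eta\le1/3$, we get $\eta=0$. Then $V=D=0$, which contradicts the strict inequality in Lemma 4.5. So $s>0$, and we may put $\theta=2\eta/m$. In this notation,

$$V=(2+\theta)s,\qquad \kappa=m(1+\theta).$$

We first bound $\theta$. Lemma 4.3 says that $G(\theta)\le1/3$, where $G(z)=z(1-m(2+z))$ is concave. Define

$$\theta_1=\frac13+\frac{7m}4,\qquad \theta_2=\frac2{3m}-\frac32.$$

The inequalities $\kappa\le2L\le2/3-m/2$ give $\theta\le\theta_2$. Since $m\le0.183$, we have $\theta_1<0.654$ and $\theta_2>2$. Therefore

$$G(\theta_1)=\tfrac13+m\big(\tfrac74-\theta_1(2+\theta_1)\big)>\tfrac13,\qquad G(\theta_2)=\theta_2\big(\tfrac13-\tfrac m2\big)>\tfrac13.$$

By concavity, $G>1/3$ on $[\theta_1,\theta_2]$. Hence $\theta<\theta_1$, and

$$2V/s<5.31. \tag{4.8}$$

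Next, divide (4.5) by $s/4$ and use Lemma 4.2:

$$D/s\le4L(1+\theta)+m(2-\theta^2)\le\big(\tfrac43-m\big)(1+\theta)+m(2-\theta^2).$$

The last expression increases with $\theta$ on $[0,\theta_1]$. At $\theta_1$ it equals

$$\tfrac{16}9+3m-\tfrac74m^2-m\theta_1^2.$$

Its derivative in $m$ is $3-\frac72m-\theta_1^2-\frac72m\theta_1$, which is positive for $m\le0.183$. Also, $s=mL\le m(1/3-m/4)$, and this bound increases on the same interval. Evaluating both at $m=0.183$ gives

$$D/s<2.2,\qquad s<0.053. \tag{4.9}$$

With $\delta=D/s$, Lemma 4.5, (4.8) and (4.9) now require

$$1<\delta/3+0.0265\,(5.31-\delta)^2,\qquad 0\le\delta\le2.2.$$

The right side is convex in $\delta$. It is less than $0.75$ at $\delta=0$ and less than $0.99$ at $\delta=2.2$. This is a contradiction. ■

For two variables, a different argument covers the whole range.

**Theorem 4.2.** *If $N=2$, then (1.3) holds for every $\beta\ge1/2$. For each $0<\beta<1/2$, it fails for some $\phi$.*

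*Proof:* Adjoin to $x_1$ an independent variable $\omega$, uniform on $[0,1]$, and replace $\phi$ by $1_{\{\omega\le\phi\}}$. This preserves $\beta$ and does not decrease the left side of (1.3). We may thus assume that $F=2\phi-1$ takes the values $\pm1$.

Write the orthogonal decomposition

$$F=\mu+F_1(x_1)+F_2(x_2)+F_{12}(x_1,x_2),$$

where $\mu=2\beta-1\ge0$ and $F_i=E(F\mid x_i)-\mu$. Let $W_1,W_2,W_{12}$ be the second moments of the last three terms. With independent copies $x_1',x_2'$, put

$$\begin{aligned}
A&=F(x_1,x_2)F(x_1',x_2')-F(x_1,x_2')F(x_1',x_2),\\
B&=F(x_1,x_2)+F(x_1',x_2')-F(x_1,x_2')-F(x_1',x_2).
\end{aligned}$$

If $A\ne0$, an odd number of the four values equal $-1$, and then $|A|=|B|=2$. Hence $EA^2\le EB^2=4W_{12}$.

We have $E(A\mid x_1,x_2)=\mu F_{12}-F_1F_2$, which has conditional mean zero given either variable. This projection and its three analogues are orthogonal and have equal norms. Therefore

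$$\sqrt{W_{12}}\ge\|\mu F_{12}-F_1F_2\|\ge\sqrt{W_1W_2}-\mu\sqrt{W_{12}},$$

so $W_{12}\ge W_1W_2/(4\beta^2)$. Since $W_1+W_2+W_{12}=4\beta(1-\beta)$, we obtain

$$\Big(1+\frac{W_1}{4\beta^2}\Big)\Big(1+\frac{W_2}{4\beta^2}\Big)\le\frac1\beta,$$

which is (1.3).

For $\beta<1/2$, let $1-\phi$ be the indicator of a product of two sets of probability $\sqrt{1-\beta}$. Put $b=(1-\beta)^{-1/2}-1$ and $t=(1-\beta)/\beta>1$. Then

$$E\rho_1^2\,E\rho_2^2=(1+t^2b)^2>1+t^2(2b+b^2)=1/\beta.\quad ■$$

Theorem 4.1 also extends the asymptotic Ahlswede–Katona bound to dense hypergraphs. Consider an $N$-uniform hypergraph with $n$ vertices, $e$ edges and degrees $d(v)$, and suppose that $\beta=N!\,e/n^N\ge3/4$. Taking $\phi$ to be the edge indicator gives

$$\frac1n\sum_v\Big(\frac{(N-1)!\,d(v)}{n^{N-1}}\Big)^2\le\beta^{2-1/N}.$$

For fixed $N$, complete hypergraphs on about $\beta^{1/N}n$ of the vertices attain this bound as $n\to\infty$.

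## 5. Two-point support bounds.

We now return to the moment problems (3.1).

**Theorem 5.1.** *Let $3/4\le\beta<1$, or let $N=2$ and $1/2\le\beta<1$. Let $h$ be the unique solution of $\Pi(h)=\beta$. Then*

$$C(\beta)=\bar u+\frac{\beta}{1-\beta}\,h\Lambda(h), \tag{5.1}$$

*and $Q_h$ attains this value.*

*Proof:* Theorem 4.1 or 4.2 allows us to apply (3.3) to every $\phi$ in the definition of $\mathrm{CVaR}_\beta$. Since $\Pi=\beta$, this gives the upper bound. Lemma 3.1 gives equality under $Q_h$. ■

**Theorem 5.2.** *Let $f$ be given by (1.2). Suppose that $c\ge\bar u+\sigma$, or that $N=2$ and $c\ge\bar u$. Let $h$ be the unique solution of $c(h)=c$. Then*

$$U(c)=(q^++q^-)\frac{h\Pi(h)}2-q^+(c-\bar u), \tag{5.2}$$

*and $Q_h$ attains this value. The cases $c\le\bar u-\sigma$, and $c\le\bar u$ with $N=2$, follow by changing the signs of $x$ and $c$ and exchanging $q^+$ with $q^-$.*

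*Proof:* We have $Ef(u)=(q^++q^-)E(c-u)^+-q^+(c-\bar u)$. By Lemma 3.1, it is enough to show that $E(c-u)^+\le h\Pi/2$ for each $Q\in\mathcal P$. Let $\phi=1_{\{u<c\}}$, $\beta=E\phi$ and $k=c-\bar u$. Then

$$E(c-u)^+=\beta k+E[\phi\cdot(\bar u-u)].$$

If $N=2$, Theorem 4.2 lets us apply (3.4) to whichever of $\phi$ and $1-\phi$ has mean at least $1/2$. Since $k\ge0$, this proves the bound. For general $N$ and $\beta\ge3/4$, apply Theorem 4.1 and (3.4) to $\phi$.

It remains to treat $\beta<3/4$ and $k\ge\sigma$. By the Cauchy–Schwarz inequality,

$$E(c-u)^+\le\beta k+\sigma\sqrt{\beta(1-\beta)}\le(3k+\sqrt3\,\sigma)/4,$$

because the middle expression increases on $[0,3/4]$ when $k\ge\sigma$.

Let $\tau=\sigma/h$. Then $\tau^2\le\Lambda$ and $\tau\le k/h=1/2-\Lambda$. So $\tau^2+\tau\le1/2$, that is, $\tau\le(\sqrt3-1)/2$. This number is the smaller root of $\tau^2-\sqrt3\,\tau+1/2$. Hence $\sqrt3\,\tau\le1/2+\Lambda$, and

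$$(3k+\sqrt3\,\sigma)/4\le h(1-\Lambda)/2\le h\Pi/2.\quad ■$$

Each bound is found by solving one monotone equation in $h$, with $O(N)$ operations per trial value. If ranges for the $x_i$ are also known, the bounds remain exact whenever those ranges contain the points in (3.2).

Theorem 5.2 also solves Scarf's minimax inventory problem for pooled independent demands at high service levels. Here $c$ is the stock and $u$ is the total demand.

**Corollary 5.1.** *Suppose that $q^+,q^->0$ and $\beta=q^+/(q^++q^-)\ge7/8$. Let $\Pi(h)=\beta$. Then $c(h)$ minimizes $U(c)$ over all real $c$, and the minimum is $q^+h\Lambda(h)$.*

*Proof:* We have $\Lambda\le-\ln\Pi\le\ln(8/7)<1-\sqrt3/2$. It follows that $1/2-\Lambda\ge\sqrt\Lambda\ge\sigma/h$. Thus Theorem 5.2 applies at $c(h)$, where $Q_h$ is a worst distribution. By Lemma 3.1, $c(h)$ is a $\beta$-quantile of $u$ under $Q_h$, so it minimizes the expected cost under $Q_h$. The pair is a saddle point, and (5.2) gives its value. ■

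With equal variances no search is needed, and (5.1) becomes

$$C(\beta)=\bar u+\sigma\,\frac{\beta}{1-\beta}\sqrt{N(\beta^{-1/N}-1)}. \tag{5.3}$$

If the means are equal too, the components of $Q_h$ are identically distributed, so (5.3) is also exact over identically distributed variables. As $N\to\infty$, the square root tends to $\sqrt{\ln(1/\beta)}$.

Table 1 lists some values. The column $N=1$ is also the best bound for uncorrelated components. The worst case stays far above the normal value, however many independent components there are.

**Table 1.** Values of $(C(\beta)-\bar u)/\sigma$ for equal variances

| $\beta$ | $N=1$ | $N=2$ | $N=10$ | $N\to\infty$ | Normal law |
|---|---|---|---|---|---|
| 0.75 | 1.732 | 1.669 | 1.621 | 1.609 | 1.271 |
| 0.90 | 3.000 | 2.960 | 2.929 | 2.921 | 1.755 |
| 0.95 | 4.359 | 4.331 | 4.309 | 4.303 | 2.063 |

For an example with unequal variances, take standard deviations $3$, $1.4$ and $1.4$, and let $f(u)=(u-\bar u-3.6)^+$. Here $\sigma^2=12.92<3.6^2$, so Theorem 5.2 applies. The search gives $h=10$ and $\lambda=(0.1,0.02,0.02)$, and the exact bound is $0.7218$. By comparison, (2.1) gives $0.7436$ for uncorrelated components and $1.613$ when their dependence is unrestricted.

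## 6. Conclusions.

For independent components with known means and variances, two-point laws with a common range give the exact worst case for conditional value-at-risk at levels of at least $3/4$. They do the same for semi-linear recourse with a break point at least one standard deviation from the mean. In these ranges, a nonconvex problem over $N$ distributions reduces to one monotone equation.

We conjecture that (1.3) holds for all $N$ when $\beta\ge1/2$. Theorem 4.2 proves this for $N=2$ and shows that $1/2$ cannot be lowered. By the arguments of Section 5, the conjecture would extend (5.1) to all $\beta\ge1/2$ and Theorem 5.2 to every break point.

### REFERENCES

1. R. Ahlswede and G.O.H. Katona, Graphs with Maximal Number of Adjacent Pairs of Edges, *Acta Math. Acad. Sci. Hungar.* 32 (1978) 97–120.
2. V. Bentkus, On Hoeffding's Inequalities, *Annals of Probability* 32 (2004) 1650–1673.
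3. J.R. Birge and J.H. Dulá, Bounding Separable Recourse Functions with Limited Distribution Information, Technical Report 90-1, Department of Industrial and Operations Engineering, The University of Michigan, 1990.
4. L. Chen, S. He and S. Zhang, Tight Bounds for Some Risk Measures, with Applications to Robust Portfolio Selection, *Operations Research* 59 (2011) 847–865.
5. E. Friedgut, G. Kalai and A. Naor, Boolean Functions whose Fourier Transform is Concentrated on the First Two Levels, *Advances in Applied Mathematics* 29 (2002) 427–437.
6. W. Hoeffding, The Extrema of the Expected Value of a Function of Independent Random Variables, *Ann. Math. Statist.* 26 (1955) 268–275.
7. W. Hoeffding and S.S. Shrikhande, Bounds for the Distribution Function of a Sum of Independent, Identically Distributed Random Variables, *Ann. Math. Statist.* 26 (1955) 439–449.
8. J. Jendrej, K. Oleszkiewicz and J.O. Wojtaszczyk, On Some Extensions of the FKN Theorem, *Theory of Computing* 11 (2015) 445–469.
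9. Z. Li and A. Prokhorov, Improved Semi-Parametric Bounds for Tail Probability and Expected Loss: Theory and Applications, arXiv preprint, 2024.
10. F. Maggioni and A. Spinelli, A Survey on Bounding Techniques for Stochastic Optimization Problems, arXiv:2612.50172.
11. I. Popescu, Robust Mean-Covariance Solutions for Stochastic Optimization, *Operations Research* 55 (2007) 98–112.
12. R.T. Rockafellar and S. Uryasev, Conditional Value-at-Risk for General Loss Distributions, *Journal of Banking and Finance* 26 (2002) 1443–1471.
13. H. Scarf, A Min-Max Solution of an Inventory Problem, in: *Studies in the Mathematical Theory of Inventory and Production*, K.J. Arrow, S. Karlin and H. Scarf, eds., Stanford University Press, Stanford, CA, 1958.
14. Worst-Case Mean Wait in GI/GI/1 Queues Given Two Moments, arXiv:2612.14595.
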